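\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\scrH}{\mathscr{H}}
\newcommand{\Eloc}{E_{\mathrm{loc}}}
\newcommand{\Egs}{E_{\mathrm{GS}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\be}{\mathbf{e}}

\title{Sharp Sampling Error of Stochastic Reconfiguration with Momentum}
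\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SPRING is a momentum variant of stochastic reconfiguration (SR) that is widely used in variational Monte Carlo. Wang and Liu proved that, with $N_s$ samples per step, it reduces the averaged squared gradient to $\calO(1/N_s)$, provided that the local energy and the logarithmic derivative have bounded fourth moments. We determine the sharp order of this residual. Suppose that moments of some order $p\in(2,4]$ are bounded, the SR matrix is uniformly continuous, and the step-sizes decay. With momentum $\mu$, damping $\lambda$, and $\lambda(1-\mu)$ held fixed, the worst-case residual is $\Theta\big(((1-\mu)/N_s)^{p-2}\big)$. Fourth moments therefore give $N_s^{-2}$, and gradient estimators of infinite variance need no clipping. Continuity of the SR matrix is unnecessary for $\mu=0$. For every $\mu>0$, we show that no bound independent of its modulus of continuity can improve on $1/N_s$. Finally, an explicit schedule for $\mu$ and $\lambda$ removes the residual: the gradient tends to zero almost surely for every fixed $N_s\ge2$ and every $p>2$, with no continuity assumption on the SR matrix.
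\end{abstract}

\section{Introduction}

The ground-state energy of a quantum system with self-adjoint Hamiltonian $\scrH$ is the infimum of the Rayleigh quotient,
\[
\Egs=\inf_{\psi\neq0}\frac{\av{\psi|\scrH|\psi}}{\av{\psi|\psi}}.
\]
For many particles the integrals involved are too high-dimensional for quadrature. Variational Monte Carlo (VMC) restricts $\psi$ to a parametrized family and estimates the energy and its gradient from random configurations. With neural networks as trial wavefunctions it reaches high accuracy for both spins and electrons \cite{carleo,pfau}.

The parameters are commonly trained by stochastic reconfiguration (SR) \cite{sorella}, which preconditions the gradient with the covariance matrix of the logarithmic derivative. MinSR \cite{chen} makes this affordable when there are many more parameters than samples. SPRING \cite{spring} also carries over a fraction $\mu$ of the previous direction. In all of these methods the preconditioner and the gradient come from the same batch, so the update is biased.

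Much of the convergence theory avoids this coupling. Stochastic gradient descent for VMC is analyzed in \cite{abrahamsen,li}. Analyses of subsampled natural gradient methods often use two independent batches, while Goldshlager, Hu and Lin \cite{sketch} treat a single batch drawn by squared volume sampling. For SPRING with one ordinary batch of size $N_s$ and a nonconvex energy, the best guarantee known to us is that of Wang and Liu \cite[Theorem 3.2]{wl}. Assuming a Lipschitz gradient $g$ and bounded fourth moments, they prove for $0\le\mu<1$ that
\begin{equation}\label{eq:wl}
\sum_{k=1}^K\eta_k\E\norm{g(\theta_k)}^2\le C_1+\Big(\frac{C_2}{N_s}+\frac{C_3}{N_s^2}\Big)\sum_{k=1}^K\eta_k ,
\end{equation}
where $\eta_k$ is the step-size. On numerical evidence they suggest that the $1/N_s$ residual is intrinsic.

There are two reasons to revisit \eqref{eq:wl}. First, the residual of a biased gradient method is governed by the square of the bias \cite{ajalloeian}, and the delta method predicts a bias of order $1/N_s$ for an inverted sample matrix (see, e.g., \cite{nayak}). This points to $N_s^{-2}$, although it ignores the correlation that momentum creates between the current preconditioner and past noise. Second, fourth moments often do not exist. Grohs and Nobile \cite{grohs} show that for generic Slater--Jastrow wavefunctions the local energy has no third moment, and they obtain convergence by clipping the samples. Our aims are therefore (i) to find the exact order of the residual of unmodified SPRING, heavy tails included, and (ii) to remove it without enlarging the batch.

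\medskip\noindent\textbf{Contributions.} Let $\lambda$ be the damping parameter and $p$ the order of the available moments.
\begin{enumerate}
\item[(1)] \textbf{Convergence with the sharp residual.} We extend \eqref{eq:wl} to every $p>2$. For $p=4$ our constants do not depend on $\mu$ (Theorem~\ref{thm:basic}). If $\mu=0$ or the SR matrix is uniformly continuous, decaying step-sizes reduce the residual to $\calO((\lambda N_s)^{-(p-2)})$ for $2<p\le4$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:floor}). For $p=4$ this replaces $N_s^{-1}$ by $N_s^{-2}$.

\item[(2)] \textbf{Matching lower bounds.} This order is attained for every such $p$ and every $\mu$, and higher moments do not improve on $N_s^{-2}$ (Theorem~\ref{thm:lower}). Under the hypotheses of \cite{wl} alone, the worst-case order is $N_s^{-2}$ for $\mu=0$ but $N_s^{-1}$ for every $\mu>0$, however small the step-size (Theorem~\ref{thm:rough}).

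\item[(3)] \textbf{Exact convergence with a fixed batch.} If $\mu$ increases suitably to one while $\lambda(1-\mu)$ stays fixed, then $g(\theta_k)\to0$ almost surely for any $N_s\ge2$ and $p>2$ (Theorem~\ref{thm:exact}). We also give a residual bound for arbitrary adaptive momentum rules capped below one (Theorem~\ref{thm:adaptive}).
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:background} fixes the setting. Section~\ref{sec:theory} states the upper and lower bounds for constant momentum, and Section~\ref{sec:varying} treats varying momentum. Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the appendices.

\medskip\noindent\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $e_i$ for the coordinate vectors. The symbol $\E_k$ denotes expectation conditional on the batches of iterations $0,\dots,k-1$. Sums over $k<K$ start at $k=0$.

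\section{Background and Preliminaries}\label{sec:background}

\subsection{Variational Monte Carlo}

Let $\psi_\theta$, $\theta\in\R^{N_p}$, be real trial wavefunctions. Let $\pi_\theta\propto\psi_\theta^2$ be the sampling distribution and $\Eloc(\theta;x)=(\scrH\psi_\theta)(x)/\psi_\theta(x)$ the local energy. The objective is $L(\theta)=\E_{X\sim\pi_\theta}\Eloc(\theta;X)\ge\Egs$. We collect the sampled quantities in one vector,
\[
Z(\theta;X):=\big(\nabla_\theta\log|\psi_\theta(X)|,\ \Eloc(\theta;X)\big)\in\R^{N_p+1}.
\]
Its covariance matrix is
\begin{equation}\label{eq:Sigma}
\Sigma(\theta)=\begin{pmatrix}S(\theta)&\frac12g(\theta)\\ \frac12g(\theta)^\top&\operatorname{Var}\Eloc\end{pmatrix}.
\end{equation}
Here $S$ is the SR matrix. As in \cite{abrahamsen,wl}, we work throughout with families for which the standard formula $\nabla L=g$ holds.

For a batch $\calB=\{X_1,\dots,X_{N_s}\}$, let $\Sigma(\theta;\calB)$ be the sample covariance of the vectors $Z_i=Z(\theta;X_i)$, normalized by $N_s-1$. Equivalently,
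\begin{equation}\label{eq:U}
\Sigma(\theta;\calB)=\binom{N_s}{2}^{-1}\sum_{i<j}Y_{ij}Y_{ij}^\top,\qquad Y_{ij}:=\frac{Z_i-Z_j}{\sqrt2}.
\end{equation}
Its blocks, read as in \eqref{eq:Sigma}, are the usual estimators $S(\theta;\calB)$ and $\frac12g(\theta;\calB)$. They are unbiased for independent samples from $\pi_\theta$.

\subsection{Stochastic Reconfiguration and SPRING}

Given $\lambda>0$, $0\le\mu<1$, a point $\theta_0$ and $\Delta_{-1}=0$, SPRING iterates
\begin{equation}\label{eq:spring}\tag{SPRING}
\begin{cases}
\Delta_k=\big(\lambda I+S(\theta_k;\calB_k)\big)^{-1}\big(\lambda\mu\Delta_{k-1}-\tfrac12g(\theta_k;\calB_k)\big),\\
\theta_{k+1}=\theta_k+\eta_k\Delta_k .
\end{cases}
\end{equation}
The case $\mu=0$ is damped SR, or equivalently damped MinSR. We split $\lambda$ into an \emph{effective damping} and a \emph{mass},
\[
\eps:=\lambda(1-\mu),\qquad m:=\lambda\mu .
\]
The direction then solves
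\begin{equation}\label{eq:mass}
m(\Delta_k-\Delta_{k-1})+\big(\eps I+S(\theta_k;\calB_k)\big)\Delta_k=-\tfrac12g(\theta_k;\calB_k).
\end{equation}
With exact expectations and frozen $\theta$, the fixed point of \eqref{eq:mass} is the SR direction $-\frac12(\eps I+S)^{-1}g$, whatever the value of $m$. For this reason we compare different momenta at equal $\eps$.

\section{Theoretical Analysis of SPRING}\label{sec:theory}

We study the quantity bounded in \eqref{eq:wl}, in the normalized form
\[
\calR_K:=\frac{\sum_{k<K}\eta_k\E\norm{g(\theta_k)}^2}{\sum_{k<K}\eta_k}\ \ge\ \min_{k<K}\E\norm{g(\theta_k)}^2 .
\]
Upper bounds come first, followed by examples that attain them.

\subsection{Convergence Analysis under Weak Moments}

Let $Y=Y_{12}$ be formed from two independent samples of $\pi_\theta$, and set $M_p:=\sup_\theta\E\norm{Y}^p\in[0,\infty]$.

\begin{assumption}\label{as:1}
\leavevmode
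\begin{enumerate}
\item[(1)] $M_2=\sup_\theta\tr\Sigma(\theta)$ is finite.
\item[(2)] $g$ is Lipschitz with constant $C_g>0$.
\item[(3)] The step-sizes are deterministic, positive and nonincreasing, with $\eta_0\le2\eps/C_g$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:2}
Given the past, $\calB_k$ consists of $N_s\ge2$ independent samples from $\pi_{\theta_k}$.
\end{assumption}

These are the hypotheses of \cite{wl} with second moments in place of fourth moments. If the fourth moments of $\Eloc$ and $\nabla_\theta\log|\psi_\theta|$ are at most $C_m$, as assumed there, then $M_2\le2\sqrt{C_m}$ and $M_4\le16C_m$.

The tails enter our bounds through the nonincreasing functions
\begin{equation}\label{eq:nu}
\delta(t):=\sup_\theta\E\Big[\norm{Y}^2\min\Big\{1,\frac{\norm{Y}^2}{t}\Big\}\Big],\qquad
\nu(t):=\min\Big\{2\delta(t)+\frac{\delta(t)^2}{\eps},\ \frac{2M_4}{t}\Big\}.
\end{equation}
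We have $\delta\le M_2$, and $\min\{1,x\}\le x^{(p-2)/2}$ for $2\le p\le4$. Hence
\begin{equation}\label{eq:nup}
\nu(t)\le(2+M_2/\eps)\,M_p\,t^{-(p-2)/2},\qquad 2\le p\le4 .
\end{equation}
The first result requires no regularity of $S$.

\begin{theorem}\label{thm:basic}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and put $\nu=\nu(\lambda N_s)$. For every $0\le\mu<1$ and $K\ge1$, the iterates of \eqref{eq:spring} satisfy
\[
\sum_{k<K}\eta_k\E\norm{g(\theta_k)}^2\le8(\lambda+M_2)\Big(L(\theta_0)-\Egs+\nu\sum_{k<K}\eta_k\Big).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:basic}.
\end{proof}

Under the hypotheses of \cite{wl} we have $\nu\le32C_m/(\lambda N_s)$. Theorem~\ref{thm:basic} then gives \eqref{eq:wl} with constants free of $\mu$, whereas the coefficient of $1/N_s$ in the proof in \cite{wl} grows at least like $(1-\mu)^{-4}$. Our main theorem squares the residual.

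\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and put $\nu=\nu(\lambda N_s)$. Suppose that $S$ is $C_S$-Lipschitz, or that $\mu=0$, in which case set $C_S=0$. For every $K\ge1$, the iterates of \eqref{eq:spring} satisfy
\begin{equation}\label{eq:main}
\sum_{k<K}\eta_k\E\norm{g(\theta_k)}^2\le C_1(1+\eta_0\lambda)+C_2\,\lambda\nu\sum_{k<K}\eta_k^2+32\Big(1+\frac{M_2}{\eps}\Big)\nu^2\sum_{k<K}\eta_k .
\end{equation}
The constants $C_1,C_2$ depend only on $\eps$, $M_2$, $C_g$, $C_S$ and $L(\theta_0)-\Egs$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

With fourth moments, \eqref{eq:main} reads
\[
\calR_K=\calO\bigg(\frac{1+\eta_0\lambda}{\sum_{k<K}\eta_k}+\frac1{N_s}\,\frac{\sum_{k<K}\eta_k^2}{\sum_{k<K}\eta_k}+\frac{(1-\mu)^2}{N_s^2}\bigg)
\]
at fixed $\eps$. The term of order $1/N_s$ now carries a factor of the step-size and disappears as the steps decay. In that limit uniform continuity of $S$ suffices.

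\begin{corollary}\label{cor:floor}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $\eta_k\to0$ and $\sum_k\eta_k=\infty$. If $S$ is uniformly continuous or $\mu=0$, then
\[
\limsup_{K\to\infty}\calR_K\le32(1+M_2/\eps)\,\nu(\lambda N_s)^2 .
\]
If $M_p<\infty$ for some $p\in(2,4]$, the right side is at most $C\big((1-\mu)/N_s\big)^{p-2}$, where $C$ depends only on $\eps$, $p$ and $M_p$.
\end{corollary}
\begin{proof}
This is also proved in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Let $\Psi_\theta$ be the normalized wavefunction, and suppose that it is nonzero almost everywhere. Then $S_{ij}=\av{\partial_i\Psi_\theta|\partial_j\Psi_\theta}$. So $S$ is Lipschitz whenever $\theta\mapsto\Psi_\theta\in L^2$ has bounded first and second derivatives. This condition allows nodes.
\end{remark}

\begin{remark}
Implementations of SPRING often use the constrained step $\Delta_k\min\{\eta_k,\sqrt C/\norm{\Delta_k}\}$. It differs from $\eta_k\Delta_k$ by at most $\eta_k^2\norm{\Delta_k}^2/(4\sqrt C)$. Since $\norm g\le M_2$, the descent inequality \eqref{eq:descent} still holds with $C_g+M_2/(2\sqrt C)$ in place of $C_g$. The proofs of the upper bounds use the update of $\theta_k$ only through that inequality and through $\norm{\theta_{k+1}-\theta_k}\le\eta_k\norm{\Delta_k}$. All of them therefore cover the constrained step, once $C_g$ is replaced in this way in Assumption~\ref{as:1} and in the constants.
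\end{remark}

\subsection{Matching Lower Bounds}

Both examples below contain a spin $s=\pm1$ that carries all the dependence of the energy on $\theta$. The other degrees of freedom leave $g$ unchanged and affect only the estimators.

\medskip\noindent\textbf{Rare-event example.}
Take $N_p=1$ and configurations $(s,j,z)\in\{\pm1\}\times\{0,1\}\times\R$. For $a>0$ and $0<\rho<1$, let $\scrH$ be multiplication by $s+aj$, and define $\psi_\theta>0$ by
\begin{equation}\label{eq:ex1}
\psi_\theta(s,j,z)^2=\tfrac12\big(1-\tfrac s2\cos\theta\big)\,\rho^j(1-\rho)^{1-j}f(z-2aj\theta),\qquad f(z)=\exp(z-e^z).
\end{equation}
Under $\pi_\theta$ the variables $s$, $j$ and $\zeta:=e^{z-2aj\theta}-1$ are independent, and $1+\zeta$ is standard exponential. Moreover,
\begin{equation}\label{eq:ex1b}
\begin{gathered}
\Eloc=s+aj,\qquad \partial_\theta\log\psi_\theta=\frac{s\sin\theta}{4-2s\cos\theta}+aj\zeta,\\
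g(\theta)=\tfrac12\sin\theta,\qquad S(\theta)=\frac{\sin^2\theta}{16-4\cos^2\theta}+a^2\rho .
\end{gathered}
\end{equation}
Thus $C_g$ and $C_S$ are absolute constants. If $a^p\rho\le1$ and $2\le p\le4$, then $M_p$ is also bounded by an absolute constant. The skewness of $\zeta$ displaces the equilibria of the iteration.

\begin{theorem}\label{thm:lower}
Apply \eqref{eq:spring} to \eqref{eq:ex1} under Assumption~\ref{as:2}, with any $\lambda>0$, $0\le\mu<1$ and $\theta_0$. Let the step-sizes be deterministic, with $\eta_k\downarrow0$ and $\sum_k\eta_k=\infty$.
\begin{enumerate}
\item[(1)] Let $2\le p\le4$ and $\lambda N_s\ge1$. For $a=\sqrt{\lambda N_s}$ and $\rho=\frac1{30}\min\{1,\lambda\}^2a^{-p}$,
\[
\liminf_{K\to\infty}\calR_K\ge\frac{\min\{1,\lambda\}^4}{1200^2}\,(\lambda N_s)^{-(p-2)} .
\]
\item[(2)] For the single instance $a=1$, $\rho=\frac12$, which has bounded moments of every order, there are $c,N_0>0$ depending only on $\lambda$ such that $\liminf_K\calR_K\ge cN_s^{-2}$ for all $N_s\ge N_0$.
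\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

Since $\lambda\ge\eps$ and $\lambda N_s=\eps N_s/(1-\mu)$, part (1) matches Corollary~\ref{cor:floor} in both $N_s$ and $\mu$ at fixed $\eps$. As far as the worst-case residual is concerned, momentum multiplies the batch size by $1/(1-\mu)$. The case $p=2$ shows that a second-moment bound alone gives no decay in $N_s$.

\medskip\noindent\textbf{Rotating-metric example.}
We next show that for $\mu>0$ the dependence on $C_S$ in Theorem~\ref{thm:main} cannot be removed. In \eqref{eq:mass}, the matrix $\eps I+S$ acts as a friction. For Langevin equations, inertia combined with position-dependent friction is known to turn centered noise into a drift \cite{hottovy}. We reproduce that effect in SPRING.

Take $N_p=4$, choose $\gamma\in\{1,2\}$ with $3\gamma^2\ne\lambda^2-m^2$, and put
\[
U(y)=\begin{pmatrix}\cos y&-\sin y\\ \sin y&\cos y\end{pmatrix},\qquad
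T(y)=\begin{pmatrix}0&U(y)\\U(y)^\top&0\end{pmatrix},\qquad G(y)=\gamma\big(2I+T(y)\big).
\]
As $T^2=I$, the eigenvalues of $G$ are $\gamma$ and $3\gamma$. Nash's theorem \cite{nash} states that every smooth compact Riemannian manifold has a smooth isometric embedding in some Euclidean space. Applied to the four-dimensional torus, it gives a smooth periodic map $\Phi:\R^4\to\R^d$ with $D\Phi(\vartheta)^\top D\Phi(\vartheta)=G(\vartheta^{(2)})$, where superscripts denote coordinates. For $\ell>0$ and $(s,z)\in\{\pm1\}\times\R^d$, let $\scrH$ be multiplication by $s$, and set
\begin{equation}\label{eq:ex2}
\psi_\theta(s,z)=\big(1-\tfrac s2\cos\theta^{(1)}\big)^{1/2}\exp\big(-\tfrac14\norm{z-2\ell\,\Phi(\theta/\ell)}^2\big).
\end{equation}
Then $\Eloc=s$, $g(\theta)=\frac12\sin\theta^{(1)}e_1$, and
\begin{equation}\label{eq:ex2b}
\nabla_\theta\log\psi_\theta=\frac{s\sin\theta^{(1)}}{4-2s\cos\theta^{(1)}}\,e_1+W,\qquad W\sim\mathcal N\big(0,G(\theta^{(2)}/\ell)\big),
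\end{equation}
with $W$ independent of $s$. The fourth moments and $C_g$ are bounded by absolute constants, uniformly in $\ell$.

\begin{theorem}\label{thm:rough}
For all $\lambda>0$ and $0<\mu<1$ there are $\kappa,c,N_0>0$ with the following property. Let $N_s\ge N_0$, $\eta_k\equiv\eta\in(0,1]$ and $\ell=\eta/(\kappa\sqrt{N_s})$. Under Assumption~\ref{as:2}, \eqref{eq:spring} applied to \eqref{eq:ex2} satisfies, from every $\theta_0$,
\[
\liminf_{K\to\infty}\calR_K\ge\frac{c}{N_s}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:rough}.
\end{proof}

The constant $c$ does not depend on $\eta$. So for $\mu>0$ the order $1/N_s$ in \eqref{eq:wl} is optimal over the whole class considered in \cite{wl}, even with arbitrarily small steps. By Theorem~\ref{thm:main}, such behavior requires both nonzero momentum and a rapidly varying SR matrix.

\section{SPRING with Varying Momentum}\label{sec:varying}

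\subsection{Exact Convergence with a Fixed Batch}

At fixed $\eps$, the residual in Corollary~\ref{cor:floor} depends only on the product $\lambda N_s$. We can therefore increase the mass and leave the batch size alone.

\begin{assumption}\label{as:3}
Step $k$ of \eqref{eq:spring} uses $\lambda_k=\eps+m_k$ and $\mu_k=m_k/\lambda_k$, with $\eps>0$ fixed. The sequence $m_k\ge0$ is deterministic and nondecreasing, and $\eta_km_k$ is nonincreasing.
\end{assumption}

Although $\lambda_k$ may grow, the fixed point described after \eqref{eq:mass} remains the SR direction with damping $\eps$. Computing a natural gradient through an auxiliary stochastic recursion is an idea that also underlies Ollivier's TANGO \cite{ollivier}.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold. If $\sum_k\eta_k=\infty$ and $\sum_k\eta_k\nu(\lambda_kN_s)<\infty$, then
\[
\sum_{k\ge0}\eta_k\E\norm{g(\theta_k)}^2<\infty\qquad\text{and}\qquad g(\theta_k)\to0\quad\text{almost surely}.
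\]
In particular, if $M_p<\infty$ for some $p>2$, this holds for every $N_s\ge2$ with
\begin{equation}\label{eq:schedule}
\eta_k=\frac{\eta_0}{1+ck},\qquad m_k=m_0(1+ck),\qquad c,m_0>0 .
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:varying}.
\end{proof}

The schedule \eqref{eq:schedule} does not involve $p$, and $S$ need not be continuous. When $S$ is Lipschitz and the horizon is known, we also obtain a rate.

\begin{corollary}
Let $g$ and $S$ be Lipschitz, let $M_p<\infty$ with $2<p\le4$, and let Assumption~\ref{as:2} hold. Fix $\eps>0$ and run $K$ steps of \eqref{eq:spring} with
\[
1-\mu=K^{-2/(3p-4)},\qquad\lambda=\frac{\eps}{1-\mu},\qquad\eta_k\equiv\eta=\frac{2\eps}{C_g}K^{-p/(3p-4)} .
\]
Then $\calR_K=\calO(K^{-(2p-4)/(3p-4)})$ for every $N_s\ge2$.
\end{corollary}
\begin{proof}
Put $x=K^{-(p-2)/(3p-4)}$. Then $\eta\lambda=\calO(x)$ and $1/(\eta K)=\calO(x^2)$, and $\nu=\calO(x)$ by \eqref{eq:nup}. Insert these in \eqref{eq:main}.
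\end{proof}

In terms of the total number of samples, this is the exponent that \cite{grohs} obtains with per-sample clipping and large batches when the gradient estimator has moments of order $p/2$. Here it is reached with two samples per step and no clipping, under moment bounds on the two factors of that estimator.

\subsection{Adaptive Momentum}

The PRIME-SR method of \cite{wl} chooses $\mu_k$ from the current and previous batches, and its convergence is left open there. The next result applies to any such rule once its output is capped below one.

\begin{theorem}\label{thm:adaptive}
Fix $\lambda>0$ and $0<\mu<1$, and let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\eps=\lambda(1-\mu)$. Suppose that step $k$ of \eqref{eq:spring} uses a momentum $\mu_k\in[0,\mu]$ that is an arbitrary measurable function of $\calB_0,\dots,\calB_k$. Then the bound of Theorem~\ref{thm:basic} holds with $\nu/(1-\mu)$ in place of $\nu$.
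\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:varying}.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

For a uniformly continuous SR matrix, decaying steps and fixed effective damping, the worst-case residual of SPRING has order $((1-\mu)/N_s)^{p-2}$ for $2<p\le4$. Sharing one batch between the gradient and the preconditioner has two effects. It creates the bias responsible for this residual. It also lets an outlying sample damp its own contribution, which is why no clipping is needed. Increasing the momentum at fixed effective damping removes the residual.

Several questions remain. Our analysis assumes independent samples and a globally Lipschitz gradient, so it does not cover Markov chain sampling. We have not shown that the dependence on $\eps$ is optimal, nor that Theorem~\ref{thm:basic} is sharp for irregular $S$ when $p<4$. The examples are worst-case constructions, and the schedule \eqref{eq:schedule} has not been tested numerically.

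\appendix

\section{Proof of Theorem~\ref{thm:basic}}\label{app:basic}

In Appendices~\ref{app:basic} and~\ref{app:main} we work under Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3}. Constant $\lambda$ and $\mu$ are a special case. In all appendices we write $n=N_s$ and $b=g/2$. A hat denotes a batch estimate, and a subscript $k$ denotes evaluation at $\theta_k$ and $\calB_k$. We put $\nu_k=\nu(\lambda_kn)$, which is nonincreasing in $k$.

Any positive semidefinite matrix $\Sigma=\left(\begin{smallmatrix}S&b\\b^\top&\sigma\end{smallmatrix}\right)$ and any vector $x$ satisfy
\begin{equation}\label{eq:psd}
\norm S\le\tr\Sigma,\quad 2\norm b\le\tr\Sigma,\quad -2b^\top x\le x^\top Sx+\tr\Sigma,\quad\norm{Sx}^2\le(\tr\Sigma)\,x^\top Sx .
\end{equation}
The second inequality follows from $\norm b^2\le\sigma\norm S$, and the third from testing $\Sigma$ on $(x,1)$. Since $g$ is Lipschitz, we also have
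\begin{equation}\label{eq:descent}
L_{k+1}-L_k\le2\eta_kb_k^\top\Delta_k+\tfrac12C_g\eta_k^2\norm{\Delta_k}^2 .
\end{equation}

\subsection{Splitting of the Monte Carlo Estimator}

Truncation is a standard device for heavy-tailed noise \cite{zhang}. We use it only in the analysis, and in a form that keeps both parts positive semidefinite.

\begin{lemma}\label{lem:split}
Fix $\theta$ and $\lambda>0$. There is a decomposition $\hat\Sigma=\hat\Sigma'+\hat\Sigma''$ into positive semidefinite matrices with means $\Sigma',\Sigma''$, and there are numbers $d_1,d_2\ge0$, such that
\[
\E\norm{\hat S'-S'}^2\le2\lambda d_1,\qquad\E\norm{\hat b'-b'}^2\le\tfrac12\lambda d_1,\qquad\tr\Sigma''=d_2,
\]
and $2d_1+d_2+d_2^2/\eps\le\nu(\lambda n)$. Primed letters denote the blocks of the primed matrices.
\end{lemma}
\begin{proof}
Let $t_*\in\{\lambda n,\infty\}$. Let $\hat\Sigma'$ collect the terms of \eqref{eq:U} with $\norm{Y_{ij}}^2\le t_*$, and let $\hat\Sigma''$ collect the others. Put
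\[
d_1=\frac{1}{\lambda n}\E\big[\norm Y^4\mathbf 1_{\{\norm Y^2\le t_*\}}\big],\qquad d_2=\E\big[\norm Y^2\mathbf 1_{\{\norm Y^2>t_*\}}\big].
\]
A U-statistic of order two on $n$ independent samples has variance at most $2/n$ times that of its kernel \cite{hoeffding}. Apply this to each entry of $\hat\Sigma'$. The matrix $YY^\top$ has squared Frobenius norm $\norm Y^4$, and its $b$-block has squared norm at most $\norm Y^4/4$. This gives the two variance bounds.

For $t_*=\lambda n$ we have $d_1+d_2\le\delta(\lambda n)$. For $t_*=\infty$ we have $d_2=0$ and $d_1\le M_4/(\lambda n)$. Choose $t_*$ according to which term attains the minimum in \eqref{eq:nu}.
\end{proof}

\subsection{Energy Dissipation}

We use the discrete energy of \cite{wl},
\[
F_k:=L_k-\Egs+\eta_km_k\norm{\Delta_{k-1}}^2\ge0 .
\]
The difference from \cite{wl} is that we keep the \emph{sampled} matrix in the dissipation, where it absorbs the heavy-tailed part of the gradient. This is related to the known stability of stochastic proximal steps \cite{asi}. Define
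\[
Q_k:=m_k\norm{\Delta_k-\Delta_{k-1}}^2+\eps\norm{\Delta_k}^2,\qquad D_k:=Q_k+\Delta_k^\top\hat S_k\Delta_k .
\]
Expanding the squares gives $Q_k=\lambda_k\norm{\Delta_k-\mu_k\Delta_{k-1}}^2+\mu_k\eps\norm{\Delta_{k-1}}^2$. Hence
\begin{equation}\label{eq:Q}
Q_k\ge\eps\norm{\Delta_k}^2\qquad\text{and}\qquad Q_k\ge\lambda_k\norm{\Delta_k-\mu_k\Delta_{k-1}}^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
For all $k$, $\E\norm{\Delta_k}^2\le M_2/(2\eps)$. For every deterministic nonincreasing sequence $w_k\ge0$,
\[
\sum_{k<K}w_k\eta_k\E D_k\le2w_0F_0+2\sum_{k<K}w_k\eta_k\nu_k .
\]
\end{lemma}
\begin{proof}
The inner product of \eqref{eq:mass} with $2\Delta_k$ is
\begin{equation}\label{eq:identity}
m_k\big(\norm{\Delta_k}^2-\norm{\Delta_{k-1}}^2\big)+Q_k+\eps\norm{\Delta_k}^2+2\Delta_k^\top\hat S_k\Delta_k=-2\hat b_k^\top\Delta_k .
\end{equation}
With \eqref{eq:psd} and \eqref{eq:Q}, it yields
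\[
(m_k+2\eps)\norm{\Delta_k}^2+\Delta_k^\top\hat S_k\Delta_k\le m_k\norm{\Delta_{k-1}}^2+\tr\hat\Sigma_k .
\]
Since $\E\tr\hat\Sigma_k\le M_2$, induction proves the first claim. It also shows that $D_k$ and $F_k$ are integrable.

Next combine \eqref{eq:descent} and \eqref{eq:identity}, using $C_g\eta_k/2\le\eps$ and $\eta_{k+1}m_{k+1}\le\eta_km_k$:
\begin{equation}\label{eq:path}
F_{k+1}-F_k\le\eta_k\big[-Q_k-2\Delta_k^\top\hat S_k\Delta_k-2(\hat b_k-b_k)^\top\Delta_k\big].
\end{equation}
Apply Lemma~\ref{lem:split} at $\theta_k$ and $\lambda_k$, and write $\hat b_k-b_k=(\hat b'-b')+\hat b''-b''$. The first part is conditionally centered, so by Young's inequality and \eqref{eq:Q},
\begin{equation}\label{eq:center}
\begin{aligned}
-2\E_k\big[(\hat b'-b')^\top\Delta_k\big]&=-2\E_k\big[(\hat b'-b')^\top(\Delta_k-\mu_k\Delta_{k-1})\big]\\
&\le\tfrac14\E_kQ_k+\frac4{\lambda_k}\E_k\norm{\hat b'-b'}^2\le\tfrac14\E_kQ_k+2d_1 .
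\end{aligned}
\end{equation}
For the other two parts, \eqref{eq:psd} and $\hat S''\preceq\hat S_k$ give
\[
-2\E_k\big[\hat b''^\top\Delta_k\big]\le\E_k\big[\Delta_k^\top\hat S_k\Delta_k\big]+d_2,\qquad
2b''^\top\Delta_k\le d_2\norm{\Delta_k}\le\tfrac14Q_k+d_2^2/\eps .
\]
Inserting the three estimates in \eqref{eq:path}, we obtain
\[
\E_kF_{k+1}-F_k\le-\tfrac12\eta_k\E_kD_k+\eta_k\nu_k .
\]
Multiply by $2w_k$, take expectations and sum. As $F_k\ge0$ and $w_k$ is nonincreasing, $\sum_{k<K}w_k(\E F_k-\E F_{k+1})\le w_0F_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
The update reads $\hat b_k=-\lambda(\Delta_k-\mu\Delta_{k-1})-\hat S_k\Delta_k$. By unbiasedness, the Cauchy--Schwarz inequality and \eqref{eq:Q},
\[
\norm{b_k}^2=\E_k[b_k^\top\hat b_k]\le\big(\lambda\norm{b_k}^2+b_k^\top S_kb_k\big)^{1/2}(\E_kD_k)^{1/2}.
\]
Thus $\norm{g_k}^2\le4(\lambda+M_2)\E_kD_k$. Now use Lemma~\ref{lem:energy} with $w_k=1$ and $F_0=L(\theta_0)-\Egs$.
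\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Estimation of the Bias}

By Lemma~\ref{lem:energy}, the dissipation is $\calO(\nu)$ on average. The squared bias is smaller than the dissipation by another factor $\nu$.

\begin{lemma}\label{lem:bias}
For all $k$, $\ \norm{\E_k[(S_k-\hat S_k)\Delta_k]}^2\le2\nu_k\E_kD_k$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:split} again. Since $\hat S'-S'$ is conditionally centered,
\[
\E_k[(S_k-\hat S_k)\Delta_k]=\E_k\big[(S'-\hat S')(\Delta_k-\mu_k\Delta_{k-1})\big]-\E_k[\hat S''\Delta_k]+S''\E_k\Delta_k .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:psd} and \eqref{eq:Q}, the three terms have norms at most
\[
(2d_1\E_kQ_k)^{1/2},\qquad\big(d_2\E_k[\Delta_k^\top\hat S_k\Delta_k]\big)^{1/2},\qquad\big(d_2^2\,\E_kQ_k/\eps\big)^{1/2}.
\]
The square of their sum is at most $(2d_1+d_2+d_2^2/\eps)\,\E_k[2Q_k+\Delta_k^\top\hat S_k\Delta_k]\le2\nu_k\E_kD_k$.
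\end{proof}

\subsection{A General Bound}

The next lemma allows $S$ to be merely close to a Lipschitz function.

\begin{lemma}\label{lem:general}
Let $\tilde S(\theta)$ be measurable and symmetric, with $0\preceq\tilde S\preceq M_2I$ and $\norm{S-\tilde S}\le\omega$ everywhere. Suppose that $\tilde S$ is $C_S$-Lipschitz, or that $m_k\equiv0$, in which case set $C_S=0$. Put
\[
\Lambda=\frac{C_g+C_SM_2/\eps}{\eps^2},\qquad w_k=\frac{4\nu_k}{\eps}+\frac{2\omega^2}{\eps^2}+\Lambda\eta_k\lambda_k .
\]
Then
\[
\sum_{k<K}\frac{\eta_k\E\norm{g_k}^2}{4(\eps+M_2)}\le(1+2w_0)F_0+\eta_0m_0\Big(\frac{M_2}{\eps}\Big)^{3/2}+2\sum_{k<K}\eta_kw_k\nu_k .
\]
\end{lemma}
\begin{proof}
Let $A=\eps I+\tilde S$, $u=A^{-1}b$ and $\beta_k=\E_k[(\tilde S_k-\hat S_k)\Delta_k]$. Lemma~\ref{lem:bias} and \eqref{eq:Q} give
\[
\norm{\beta_k}^2\le(4\nu_k+2\omega^2/\eps)\,\E_kD_k .
\]
The conditional expectation of \eqref{eq:mass} is $A_k\E_k\Delta_k=-b_k+\beta_k-m_k(\E_k\Delta_k-\Delta_{k-1})$. Take its inner product with $2u_k$ and use $2u_k^\top\beta_k\le b_k^\top A_k^{-1}b_k+\norm{\beta_k}^2/\eps$. This yields
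\begin{equation}\label{eq:drift}
2b_k^\top\E_k\Delta_k\le-\frac{\norm{g_k}^2}{4(\eps+M_2)}+\Big(\frac{4\nu_k}{\eps}+\frac{2\omega^2}{\eps^2}\Big)\E_kD_k-2m_k\E_k\big[u_k^\top(\Delta_k-\Delta_{k-1})\big].
\end{equation}
The last term vanishes if $m_k\equiv0$. Otherwise, $u$ is Lipschitz with constant $C_g/(2\eps)+C_SM_2/(2\eps^2)=\eps\Lambda/2$, and $\norm u\le M_2/(2\eps)$. Set $c_k=\eta_km_k$ for $k<K$ and $c_K=0$. Summation by parts gives
\[
-2\sum_{k<K}c_ku_k^\top(\Delta_k-\Delta_{k-1})=2\sum_{k<K}c_{k+1}(u_{k+1}-u_k)^\top\Delta_k-2\sum_{k<K}(c_k-c_{k+1})u_k^\top\Delta_k .
\]
Since $c_{k+1}\le c_k$, the first term on the right is at most $\Lambda\sum_{k<K}m_k\eta_k^2D_k$. By Lemma~\ref{lem:energy}, the second has expectation at most $c_0(M_2/\eps)^{3/2}$.

Now insert \eqref{eq:drift} in \eqref{eq:descent}, use $\frac12C_g\norm{\Delta_k}^2\le\Lambda\eps D_k$, and sum over $k$:
\[
\sum_{k<K}\frac{\eta_k\E\norm{g_k}^2}{4(\eps+M_2)}\le F_0+\eta_0m_0\Big(\frac{M_2}{\eps}\Big)^{3/2}+\sum_{k<K}w_k\eta_k\E D_k .
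\]
The sequences $\nu_k$ and $\eta_k\lambda_k=\eps\eta_k+\eta_km_k$ are nonincreasing, hence so is $w_k$. Lemma~\ref{lem:energy} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:general} with $\tilde S=S$ and $\omega=0$. Its last sum gives the last two terms of \eqref{eq:main}, with $C_2=8(\eps+M_2)\Lambda$. Since $\nu\le2M_2+M_2^2/\eps$ and $m\le\lambda$, the other terms contribute at most $C_1(1+\eta_0\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
The hypotheses imply $\sum_{k<K}\eta_k^2/\sum_{k<K}\eta_k\to0$. For $\mu=0$ the first claim thus follows from Theorem~\ref{thm:main}. If $S$ is uniformly continuous, then for each $\omega>0$ convolution with a narrow mollifier gives a Lipschitz $\tilde S$ as in Lemma~\ref{lem:general}. Therefore
\[
\limsup_K\calR_K\le8(\eps+M_2)\big(4\nu/\eps+2\omega^2/\eps^2\big)\nu .
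\]
Let $\omega\to0$. The second claim follows from \eqref{eq:nup} and $M_2\le M_p^{2/p}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Given a batch, let $\bo,\be\in\R^n$ list the logarithmic derivatives and the local energies, centered at their sample means and divided by $\sqrt{n-1}$. Following the two summands in \eqref{eq:ex1b}, write $\bo=\bo'+\bo''$ and $\be=\be'+\be''$, where the singly primed parts come from the spin. Set
\[
\Gamma(\bo,\be)=\frac{\bo^\top\be}{\lambda+\norm{\bo}^2},\qquad v(\theta)=\E\,\Gamma(\bo,\be),\qquad r(\theta)=\E\frac{\lambda}{\lambda+\norm{\bo}^2}\in(0,1].
\]
Then
\begin{equation}\label{eq:mean}
\E_k\Delta_k=\mu\,r(\theta_k)\Delta_{k-1}-v(\theta_k).
\end{equation}
The map $\bo\mapsto\bo/(\lambda+\norm{\bo}^2)$ is bounded by $1/(2\sqrt\lambda)$, and its Jacobian has norm at most $1/\lambda$. Hence
\begin{equation}\label{eq:Gamma}
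|\Gamma(\bo,\be)|\le\frac{\norm{\be}}{2\sqrt\lambda},\qquad|\Gamma(\bo,\be)-\Gamma(\bo'',\be)|\le\frac{\norm{\bo'}\,\norm{\be}}{\lambda}.
\end{equation}
By dominated convergence, $v$ and $r$ are continuous. They are also $2\pi$-periodic.

\begin{lemma}\label{lem:avg}
If $a^2\rho\le1$ and $v(0)<0<v(\pi/2)$, then $\liminf_K\calR_K\ge\lambda^2v(0)^2$.
\end{lemma}
\begin{proof}
The vector $\be'$ has mean zero and is independent of $\bo''$. The law of $(\bo'',\be'')$ does not depend on $\theta$, and $\bo'=0$ at $\theta=0$. So for every $\theta$,
\[
\E\,\Gamma(\bo'',\be)=\E\,\Gamma(\bo'',\be'')=v(0).
\]
By \eqref{eq:ex1b}, $\E\norm{\bo'}^2\le g(\theta)^2/3$ and $\E\norm{\be}^2\le1+a^2\rho\le2$. Thus \eqref{eq:Gamma} gives
\begin{equation}\label{eq:gv}
|g(\theta)|\ge\lambda|v(\theta)-v(0)| .
\end{equation}

We now show that the iterates concentrate on the zeros of $v$. Let $v_\pm$ be its positive and negative parts. Both are nonzero and $1-\mu r>0$, so there is $\alpha>0$ for which $h=\alpha v_+-v_-$ satisfies $\int_0^{2\pi}h(1-\mu r)\,d\theta=0$. Then $h(1-\mu r)=\varphi'$ for a periodic $C^1$ function $\varphi$.

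The local energy is bounded, so by \eqref{eq:Gamma} we have $|\Delta_k|\le\mu|\Delta_{k-1}|+C$. Hence $\Delta_k$ is bounded by a deterministic constant, and $\theta_{k+1}-\theta_k\to0$ uniformly. Let $H_K=\sum_{k<K}\eta_k$. The functions $hr$ and $\varphi'$ are uniformly continuous, and $\sum_k|\eta_{k+1}-\eta_k|\le\eta_0$. Therefore, uniformly over sample paths,
\[
\sum_{k<K}\eta_k(hr)(\theta_k)(\Delta_{k-1}-\Delta_k)=o(H_K),\qquad\sum_{k<K}\eta_k\varphi'(\theta_k)\Delta_k=\varphi(\theta_K)-\varphi(\theta_0)+o(H_K).
\]
Together with \eqref{eq:mean}, these give
\[
\sum_{k<K}\eta_k\E(hv)(\theta_k)=\sum_{k<K}\eta_k\E\big[\mu(hr)(\theta_k)(\Delta_{k-1}-\Delta_k)-\varphi'(\theta_k)\Delta_k\big]=o(H_K).
\]
Since $hv\ge\min\{\alpha,1\}v^2$, the weighted average of $\E v(\theta_k)^2$ tends to zero. Squaring and averaging \eqref{eq:gv} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
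(1) Here $a^2\rho\le1$. Let $J$ be the number of samples with $j=1$, and put $x=n\rho$. Then $x\le\min\{\lambda,1/\lambda\}/30$, and
\[
\norm{\be''}^2=\frac{a^2J(n-J)}{n(n-1)}\le\lambda J .
\]
If $J=0$, then $\Gamma(\bo'',\be'')=0$. If $J=1$, then $\bo''=\zeta\be''$ and $\norm{\be''}^2=\lambda$, so $\Gamma(\bo'',\be'')=\zeta/(1+\zeta^2)$. Its mean is
\[
\frac1e\Big(-\int_0^1\frac{2u\sinh u}{1+u^2}\,du+\int_1^\infty\frac{ue^{-u}}{1+u^2}\,du\Big)\le\frac1e\Big(-\frac13+\frac1{2e}\Big)<-\frac1{20}.
\]
If $J\ge2$, then $|\Gamma(\bo'',\be'')|\le\sqrt J/2\le J(J-1)/2$. We have $\mathbb P(J=1)\ge x-x^2$ and $\E[J(J-1)]\le x^2$, so
\[
v(0)\le-\frac{x-x^2}{20}+\frac{x^2}2\le-\frac x{40}.
\]

At $\theta=\pi/2$ we have $\bo'=\be'/4$, $\norm{\be'}^2\le2$ and $\E\norm{\be'}^2=1$. On $\{J=0\}$ this gives $\Gamma(\bo,\be)\ge\norm{\be'}^2/(4\lambda+1)$. On $\{J\ge1\}$, \eqref{eq:Gamma} gives $|\Gamma(\bo,\be)|\le(1+\lambda^{-1/2})J$. Hence
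\[
v(\pi/2)\ge\frac{1-x}{4\lambda+1}-(1+\lambda^{-1/2})x\ge\Big(\frac{29}{150}-\frac1{15}\Big)\min\{1,1/\lambda\}>0 .
\]
Lemma~\ref{lem:avg} now gives the lower bound $(\lambda x/40)^2$, which is the stated one.

(2) Write $\hat b=\bo''^\top\be''$ and $\hat S=\norm{\bo''}^2$. Their means are $0$ and $\frac12$. They are sample covariances of fixed variables with finite moments of all orders, so
\[
\E[\hat b(\hat S-\tfrac12)]=\frac{\E[(j\zeta)^3(j-\frac12)]}{n}+\calO(n^{-2}),\qquad\E\big[|\hat b|(\hat S-\tfrac12)^2\big]=\calO(n^{-3/2}).
\]
Since $\E\zeta^3=2$, the numerator equals $\frac12$. With $\bar\lambda=\lambda+\frac12$, the identity
\[
\frac1{\lambda+\hat S}=\frac1{\bar\lambda}-\frac{\hat S-\frac12}{\bar\lambda^2}+\frac{(\hat S-\frac12)^2}{\bar\lambda^2(\lambda+\hat S)}
\]
gives $v(0)=-1/(2\bar\lambda^2n)+\calO(n^{-3/2})$. By the law of large numbers and bounded convergence, $v(\pi/2)\to b(\pi/2)/(\lambda+S(\pi/2))>0$ as $n\to\infty$. So Lemma~\ref{lem:avg} applies for all large $n$.
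\end{proof}

\section{Proof of Theorem~\ref{thm:rough}}\label{app:rough}

In this appendix, $C$ and the constants in $\calO(\cdot)$ depend only on $\lambda$ and $\mu$. The number $\kappa\in(0,1]$ is chosen at the end. Put
\[
V_k=\sqrt n\,\Delta_k,\qquad y_k=\theta_k^{(2)}/\ell,\qquad G_k=G(y_k),
\]
so that $y_{k+1}=y_k+\kappa V_k^{(2)}$.

Write $\av{X_k}$ for the limit of $K^{-1}\sum_{k<K}\E X_k$ along a sequence of horizons that realizes $\liminf_K\calR_K$. Only finitely many sequences $X_k$ occur below, and each has bounded expectations for fixed $n$. After passing to a subsequence, all the limits exist and are unchanged by a shift of $k$. Set
\[
q^2=n\av{\norm{g_k}^2},\qquad h=q+n^{-1/2}.
\]
We must bound $q$ from below, so we may assume $q\le1$.

\begin{lemma}\label{lem:lin}
We have
\begin{equation}\label{eq:lin}
(\lambda I+G_k)V_k=mV_{k-1}+\xi_k+r_k,
\end{equation}
where $\E_k\xi_k=0$, $\E_k[\xi_k\xi_k^\top]=\frac n{n-1}(\frac34+\norm{g_k}^2)G_k$ and $\av{\norm{r_k}^2}\le Ch^2$. Moreover,
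\begin{equation}\label{eq:ui}
\av{\norm{V_k}^2}\le C,\qquad\av{\norm{V_k}^2\min\{1,\kappa\norm{V_k}\}}\le C(\kappa+q^2).
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_k$ be $-\sqrt n$ times the sample covariance of $W$ and $s$. Given the past and the spins, it is a centered Gaussian vector whose covariance is $\frac n{n-1}G_k$ times the sample variance of the spins. That sample variance is at most $2$ and has mean $\frac34+\norm{g_k}^2$. This proves the claims on $\xi_k$, as well as $\E\norm{\xi_k}^4\le C$.

The spin term in \eqref{eq:ex2b} has norm at most $\norm g$. Therefore
\[
\norm{\sqrt n\,\hat b_k+\xi_k}\le2\sqrt n\,\norm{g_k},\qquad\E_k\norm{\hat S_k-G_k}^4\le C(n^{-2}+\norm{g_k}^4).
\]
Iterating $\norm{V_k}\le\mu\norm{V_{k-1}}+\sqrt n\norm{\hat b_k}/\lambda$ gives $\norm{V_k}\le\alpha_k+\alpha_k'$, with
\[
\alpha_k=\frac1\lambda\sum_{i\le k}\mu^{k-i}\norm{\xi_i},\qquad\alpha_k'=\frac{2\sqrt n}{\lambda}\sum_{i\le k}\mu^{k-i}\norm{g_i}.
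\]
Here $\E\alpha_k^4\le C$ and $\av{\alpha_k'^2}\le Cq^2$. Both bounds in \eqref{eq:ui} follow, the second because $\norm{V_k}^2\min\{1,\kappa\norm{V_k}\}\le8\kappa\alpha_k^3+4\alpha_k'^2$.

Equation \eqref{eq:lin} holds with $r_k=-(\sqrt n\,\hat b_k+\xi_k)-(\hat S_k-G_k)V_k$. The variable $\alpha_k'$ does not depend on $\calB_k$. Using this and the Cauchy--Schwarz inequality, we get
\[
\E\norm{(\hat S_k-G_k)V_k}^2\le C\big(n^{-1}+(\E\norm{g_k}^2)^{1/2}+\E\alpha_k'^2\big).
\]
Thus $\av{\norm{r_k}^2}\le C(q^2+n^{-1}+qn^{-1/2})\le Ch^2$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $B(y)=e_2e_1^\top T'(y)$. There is $\tau_1\ne0$, depending only on $\lambda$ and $\mu$, such that
\[
\av{V_k^\top B(y_k)V_k}=-\tau_1+\calO(h+\kappa).
\]
\end{lemma}
\begin{proof}
Put $R=(\lambda I+G)^{-1}$ and $\tilde B=\sum_{i\ge0}m^{2i}R^iBR^i$. Since $\norm{mR}\le\mu<1$, the function $\tilde B$ is bounded and Lipschitz in $y$, and $\tilde B-m^2R\tilde BR=B$. Substitute $V_k=R(y_k)(mV_{k-1}+\xi_k+r_k)$. The cross terms between $V_{k-1}$ and $\xi_k$ have mean zero, so Lemma~\ref{lem:lin} gives
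\[
\av{V_k^\top\tilde B(y_k)V_k}=m^2\av{V_{k-1}^\top(R\tilde BR)(y_k)V_{k-1}}+\tfrac34\av{\tr(R\tilde BRG)(y_k)}+\calO(h).
\]
By \eqref{eq:ui}, replacing $y_k$ by $y_{k-1}$ in the first term on the right costs $\calO(\kappa+q^2)$. Shift the index in that term and move it to the left. As $R$ commutes with $G$, we obtain
\[
\av{V_k^\top B(y_k)V_k}=\av{\tr(BP)(y_k)}+\calO(h+\kappa),\qquad P=\tfrac34G\big((\lambda I+G)^2-m^2I\big)^{-1}.
\]
Since $T^2=I$, we have $P=\tau_0I+\tau_1T$ with constant coefficients, where
\[
\tau_1=\tfrac38\big(\phi(3\gamma)-\phi(\gamma)\big),\qquad\frac1{\phi(x)}=x+2\lambda+\frac{\lambda^2-m^2}{x}.
\]
The condition $3\gamma^2\ne\lambda^2-m^2$ says exactly that $\tau_1\ne0$. Finally, $e_1^\top T'e_2=0$ and $e_1^\top T'Te_2=(U'U^\top)_{12}=-1$. So $\tr(BP)=e_1^\top T'Pe_2=-\tau_1$ for every $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
We compute the mean velocity $\av{V_k^{(1)}}$ in two ways. Let $A=\eps I+G$. Then $A^{-1}=\chi_0I-\chi_1T$ with constant coefficients, and $\chi_1=\frac12\big((\eps+\gamma)^{-1}-(\eps+3\gamma)^{-1}\big)>0$. By \eqref{eq:lin},
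\[
V_k=A(y_k)^{-1}\big(-m(V_k-V_{k-1})+\xi_k+r_k\big).
\]
Averaging and shifting the index gives
\[
\av{V_k^{(1)}}=-m\chi_1\av{e_1^\top(T(y_{k+1})-T(y_k))V_k}+\calO(h).
\]
The matrix $T(y_{k+1})-T(y_k)-\kappa V_k^{(2)}T'(y_k)$ has norm at most $C\kappa\norm{V_k}\min\{1,\kappa\norm{V_k}\}$. Hence, by \eqref{eq:ui} and Lemma~\ref{lem:cov},
\begin{equation}\label{eq:vel}
\av{V_k^{(1)}}=-m\chi_1\kappa\av{V_k^\top B(y_k)V_k}+\calO(h+\kappa^2)=m\chi_1\tau_1\kappa+\calO(h+\kappa^2).
\end{equation}

On the other hand, $\varphi(x)=\frac12\sin2x$ is bounded and satisfies $\varphi'(\theta^{(1)})=1-8\norm{g(\theta)}^2$. Taylor's formula gives
\[
0=\frac{\sqrt n}{\eta}\av{\varphi(\theta_{k+1}^{(1)})-\varphi(\theta_k^{(1)})}=\av{(1-8\norm{g_k}^2)V_k^{(1)}}+\calO(\eta n^{-1/2}).
\]
Since $\av{\norm{g_k}^2\norm{V_k}}\le Cqn^{-1/2}$ and $\eta\le1$, it follows that $\av{V_k^{(1)}}=\calO(h)$.

Comparing with \eqref{eq:vel}, we find $c_1\kappa\le C_*(h+\kappa^2)$, where $c_1=m\chi_1|\tau_1|>0$ and $C_*$ depend only on $\lambda$ and $\mu$. Choose $\kappa=\min\{1,c_1/(2C_*)\}$. Then $h\ge2c_2$ with $c_2=c_1\kappa/(4C_*)$, so $q\ge c_2$ once $n\ge c_2^{-2}$. The theorem holds with $c=\min\{1,c_2^2\}$.
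\end{proof}

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:adaptive}}\label{app:varying}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:general} with $\tilde S=0$, $C_S=0$ and $\omega=M_2$. As $w_k\le w_0$ and $\sum_k\eta_k\nu_k<\infty$, we get $\sum_k\eta_k\E\norm{g_k}^2<\infty$. Lemma~\ref{lem:energy} with unit weights and \eqref{eq:Q} give $\sum_k\eta_k\E\norm{\Delta_k}^2<\infty$. Now
\[
\big|\norm{g_{k+1}}^2-\norm{g_k}^2\big|\le C_g\eta_k\big(\norm{g_k}^2+\norm{\Delta_k}^2\big)+C_g^2\eta_k^2\norm{\Delta_k}^2,
\]
and the right side is almost surely summable. So $\norm{g_k}^2$ converges almost surely. The limit is zero, because $\sum_k\eta_k\norm{g_k}^2<\infty$ while $\sum_k\eta_k=\infty$.

For \eqref{eq:schedule}, the product $\eta_km_k$ is constant, so Assumption~\ref{as:3} holds. We may take $p\le4$. Then \eqref{eq:nup} gives $\eta_k\nu_k=\calO(k^{-p/2})$, which is summable.
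\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Put $m=\lambda\mu$ and $\tilde\Delta_{k-1}=(\mu_k/\mu)\Delta_{k-1}$. Step $k$ is then a step of \eqref{eq:spring} with constant momentum $\mu$ and previous direction $\tilde\Delta_{k-1}$. Define $Q_k$ and $D_k$ with $\tilde\Delta_{k-1}$ in place of $\Delta_{k-1}$, and leave $F_k$ unchanged. Then \eqref{eq:Q} and \eqref{eq:identity} hold for $\mu$ and $\tilde\Delta_{k-1}$. Since $\norm{\tilde\Delta_{k-1}}\le\norm{\Delta_{k-1}}$, the first claim of Lemma~\ref{lem:energy} and the inequality \eqref{eq:path} remain valid.

In Appendix~\ref{app:basic}, only \eqref{eq:center} uses that the momentum term is independent of the current batch. We replace it by
\[
-2\E_k\big[(\hat b'-b')^\top\Delta_k\big]\le\tfrac14\E_kQ_k+\frac4\eps\E_k\norm{\hat b'-b'}^2\le\tfrac14\E_kQ_k+\frac{2d_1}{1-\mu}.
\]
Lemma~\ref{lem:energy} therefore holds with $\nu/(1-\mu)$ in place of $\nu$. The bound $\norm{g_k}^2\le4(\lambda+M_2)\E_kD_k$ follows as before from $\hat b_k=-\lambda(\Delta_k-\mu\tilde\Delta_{k-1})-\hat S_k\Delta_k$. Combining the two proves the theorem.
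\end{proof}

\end{document}
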